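# Challenging the Fast-or-Slow Picture of Blackwell Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Blackwell approachability, a player steers an average of vector payoffs towards a target set. The worst-case rate is $n^{-1/2}$, and some games allow $1/n$. We determine which other rates are possible for finite games with polyhedral targets. Our starting point is a distinction from convex reinforcement learning: the error averaged over *infinite trials* differs from the error of the *single trial* that is actually played. We prove that every approachable game has an optimal almost-sure rate $n^{\alpha-1}$, up to logarithms, with $\alpha\in[0,1/2]$ rational. Every such rational occurs, even in planar games whose infinite trials error is zero. We also give a necessary and sufficient condition for the rate $\Theta(n^{-1/2})$. Finally, we show that the optimal exponent can be transcendental when only the expected error at a known horizon counts.

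## 1 Introduction

Approachability [3] is a basic tool of online learning. It underlies algorithms for regret minimization [1, 10] and for reinforcement learning (RL) with constraints [16]. Blackwell showed that every approachable convex set can be approached at rate $n^{-1/2}$. Mannor and Perchet [15] asked how the rate depends on the instance. They gave conditions for a *fast* rate $1/n$ and for a *slow* rate $n^{-1/2}$. To our knowledge, it has remained open which other rates a finite game can have, and whether every such game has an exponent at all.

Below $n^{-1/2}$, the answer depends on where the expectation is placed. Modern analyses often credit the player with the mean payoff of her mixed action, because sampling adds only $O(n^{-1/2})$. In convex RL, Mutti, De Santi, De Bartolomeis and Restelli [17] showed that a convex function of an expected frequency and the expected function of a realized frequency are different objectives, with different optimal policies. The distance to a target is such a convex function, and we show that the resulting Jensen gap determines the rate.

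We first recall the infinite trials formulation (Section 3). We then classify the single trial rates (Section 4), and analyze the slow case and the known-horizon case (Section 5). The results refute three assumptions that the worst-case theory might suggest: that **(1)** *a game is either fast or slow*, that **(2)** *the rate can be computed from mean payoffs*, and that **(3)** *knowing the horizon does not change the exponent*. Section 6 describes our examples. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors, which may depend on the game. The Bregman divergence is $D_R(x',x)=R(x')-R(x)-\nabla R(x)\cdot(x'-x)$.

A semialgebraic set has *complexity* at most $N$ if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$, with arbitrary real coefficients. The complexity of a map is that of its graph.

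### 2.2 Repeated Games with Vector Payoffs

In each round, the player and Nature simultaneously choose actions $i$ and $j$ from finite sets. An outcome $a\in[m]$ is drawn from $P(\cdot\mid i,j)$ and gives a vector payoff $r_a$. Past actions and outcomes are public. The target is a nonempty polyhedron $\mathcal C=\{r:Hr\le h_0\}$ with $d$ constraints.

Let $g_a=Hr_a-h_0$, scaled so that $\|g_a\|_1\le1$, and define
$$S_t=\sum_{s\le t}g_{a_s},\qquad F(x)=\sum_{k\le d}\max(x_k,0).$$
The function $F$ is subadditive. By Hoffman's bound [11], $F(S_t)\asymp t\operatorname{dist}(\bar r_t,\mathcal C)$, where $\bar r_t$ is the average payoff.

For $y\in\mathbb R^m$, let
$$\operatorname{Val}(y)=\min_p\max_q\sum_{i,j,a}p_iq_jP(a\mid i,j)\,y_a,$$
where $p,q$ are mixed actions. This map is semialgebraic, monotone and positively homogeneous, and it commutes with adding a constant. Write $\lambda\cdot g=(\lambda\cdot g_a)_a$. The target is approachable if and only if $\operatorname{Val}(\lambda\cdot g)\le0$ for all $\lambda\ge0$ [3]. Otherwise the cumulative error grows linearly. We assume approachability throughout.

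## 3 Approachability in Infinite Trials

Suppose that a strategy $\sigma$ is run infinitely often against the same sequence of Nature, and that payoffs are averaged over the runs before the error is measured.

> **Infinite Trials Approachability**
> $$U_n=\inf_\sigma\ \max_{j_1,\dots,j_n}\ \max_{t\le n}F(\mathbb E S_t)\tag{1}$$

The expected action in round $t$ is a function of $j_1,\dots,j_{t-1}$. Thus (1) is the familiar model in which the player receives the mean payoff of a mixed action.

## 4 Approachability in a Single Trial

Blackwell's definition concerns the realized payoffs of one run, uniformly in time. Its quantitative form is the following, where $\tau$ ranges over the strategies of Nature.

> **Single Trial Approachability**
> $$V_n=\inf_\sigma\ \sup_\tau\ \mathbb E\Big[\max_{t\le n}F(S_t)\Big]\tag{2}$$

Jensen's inequality gives $U_n\le V_n$. Blackwell's strategy makes $\|(S_t)_+\|_2^2+n-t$ a nonnegative supermartingale, so the maximal inequality gives $V_n\lesssim\sqrt n$.

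### 4.1 Measuring the Jensen Gap

Let $R$ be a bounded convex function on $\Lambda=(0,1)^d$, with conjugate $\Phi$. At a point $x=\nabla R(\lambda)$,
$$\Phi(x+g_a)-\Phi(x)=\lambda\cdot g_a+\Gamma_a(\lambda),\qquad \Gamma_a(\lambda)=\sup_{\lambda'\in\Lambda}\big\{g_a\cdot(\lambda'-\lambda)-D_R(\lambda',\lambda)\big\}.\tag{3}$$
Blackwell's condition controls the linear term. The term $\Gamma_a\in[0,1]$ is the Jensen gap of the realized outcome. Making it small requires curvature of $R$, and a bounded convex function has a limited supply of curvature. The next definition describes regions where this supply runs short.

A *box of order $N$* consists of a set $Q=\prod_k[-w_k,w_k]$, with all $w_k>0$, and an $N$-bi-Lipschitz homeomorphism $\phi$ of $\mathbb R^d$ of complexity at most $N$. Its *core* is $\phi(Q/2)$.

**Definition (Certificate).** Take a box of order $N$ with $\phi(Q)\subseteq[1/2,3]^d$, a diagonal matrix $A$ with diagonal entries in $(0,1]$, and $\gamma\in\mathbb R_{\ge0}^m$. Put $G_a(u)=g_a\cdot A\phi(u)$. These data form a certificate of *level* $\epsilon$ and *strength* $b$ if, almost everywhere on $Q$,
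$$\operatorname{Val}(G(u)+\gamma)\ge\epsilon,\qquad \sum_kw_k\,(\partial_kG_a(u))^2\ge b\,\gamma_a\quad\text{for all }a.$$
Let $\beta_N(\epsilon)$ be the supremum of the strengths at level $\epsilon$, or $0$ if there is no certificate.

### 4.2 The Possible Rates

> **Theorem 1 (Classification).** For every finite game with an approachable polyhedral target, there are a rational $\alpha\in[0,1/2]$ and a constant $C$ such that, for $n\ge2$,
> $$n^\alpha\lesssim1+V_n\lesssim n^\alpha\log^Cn.$$
> Moreover:
>
> 1. For every sufficiently large $N$, we have $1+\beta_N(\epsilon)\asymp\epsilon^{-\alpha/(1-\alpha)}$ as $\epsilon\to0$.
> 2. A single strategy ensures $\operatorname{dist}(\bar r_n,\mathcal C)=O(n^{\alpha-1}\log^Cn)$ almost surely against every strategy of Nature.
> 3. If $\alpha>0$, then against every strategy Nature can force $\limsup_n n^{1-\alpha}\operatorname{dist}(\bar r_n,\mathcal C)>0$ almost surely.

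There is no further restriction on $\alpha$. The zero game has $\alpha=0$, and the next result supplies all other values.

> **Theorem 2 (Every Rational Occurs).** For every rational $\alpha\in(0,1/2]$, there is a finite game in $\mathbb R^2$, with the negative quadrant as target, such that $U_n=0$ and $V_n\asymp n^\alpha$. The lower bound already holds for $\mathbb E F(S_n)$ when $n$ is known.

**Challenged Assumption 1.** *An approachable polyhedron is approached either at rate $1/n$ or at rate $n^{-1/2}$.*

**Challenged Assumption 2.** *The optimal rate can be computed from the mean payoffs.*

Theorem 1 also covers polyhedral constraints in a known episodic tabular MDP. There, an action is a deterministic policy for one episode, and the payoff is the empirical state distribution of that episode.

## 5 In-Depth Analysis of Slow Rates and Known Horizons

We now compare (2) with the weaker requirement that the error be small at one known time.

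> **Known-Horizon Approachability**
> $$W_n=\inf_\sigma\ \sup_\tau\ \mathbb E\,F(S_n)\ \le\ V_n\tag{4}$$

### 5.1 When Is Blackwell's Rate Optimal?

The slow case has a simple test, which adds a quadratic term to Blackwell's condition. Let
$$\operatorname{gap}(\eta)=\max_{\lambda\in[0,1]^d}\operatorname{Val}\Big(\big(\lambda\cdot g_a+\eta(\lambda\cdot g_a)^2\big)_a\Big).$$
This function is semialgebraic and lies in $[0,\eta]$. Hence $g_*=\lim_{\eta\downarrow0}\operatorname{gap}(\eta)/\eta$ exists.

> **Theorem 3 (Slow Games).** If $g_*>0$, then $W_n\asymp V_n\asymp\sqrt n$. If $g_*=0$, then $W_n\le V_n\lesssim n^{1/2-c}$ for some $c>0$.

### 5.2 The Effect of Knowing the Horizon

Outside the slow case, the two objectives can behave very differently.

> **Theorem 4 (Transcendental Rate).** There is a finite game in $\mathbb R^4$, with rational data and a polyhedral target, such that $U_n=0$ and
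> $$W_n=n^{(1-\kappa)/4+o(1)},\qquad \kappa=\frac{\pi}{2\pi-2\arctan(1/2)}.$$
> The exponent $(1-\kappa)/4\approx0.1034$ is transcendental.

In this game, $V_n\ge W_n$ and the exponent of $V_n$ is rational. It is therefore strictly larger.

**Challenged Assumption 3.** *Known-horizon and almost-sure approachability have the same exponent.*

## 6 Validation on Explicit Games

Below, $\xi$ is a fresh fair sign. We do not normalize payoffs, since this affects only constants.

**The chain game (Theorem 2).** Write $\alpha=l/(k+2l)$ with integers $k\ge0$ and $l\ge1$. Nature has actions $0,\dots,k+l$. The nonzero payoffs are as follows.

| Player's action | Payoffs |
|---|---|
| $0$ | $\xi e_1$ against every action |
| $1\le i\le k$ | $2e_2$ against $i-1$, and $-e_1$ against $i$ |
| $k<i\le k+l$ | $-e_2$ against $i-1$, and $2e_1$ against $i$ |
| $\star$ | $\xi e_1$ against $k$, and $-e_1$ against $k+l$ |

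**The wedge game (Theorem 4).** Payoffs are triples $(x,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$. The target is $\{0\}\times K\times\{0\}$, where $K=\{y:|y_2|\le y_1/2\}$. Nature has one action. Let $\zeta$ be uniform on $\{\pm e_1,\pm e_2\}$.

| Type of action | Payoff |
|---|---|
| 0 | $(\xi,0,0)$ |
| 1 | $(v,\zeta,0)$, where the player chooses $v\in\{-1,0,1\}$ |
| 2 | $(0,e_1,\xi)$ |

Types 1 and 2 each repair one block of coordinates and add noise to the next. Before repairing $y$, the player can wait for the planar walk to enter $K$ by chance. The probability that this fails depends on the angle of $K$, which produces the exponent.

In both games, action $0$ has mean zero, so $U_n=0$.

## 7 Related Work

The closest work is that of Mannor and Perchet [15]. In particular, they prove the rate $1/n$ for polytopes that are approachable with pure actions. Dann et al. [7] study the coefficient of $\sqrt n$ for mean payoffs. Kwon and Perchet [13] obtain optimal worst-case rates under partial monitoring. Horizon-dependent strategies are the subject of weak approachability [23].

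Classifications are known for neighboring problems. Finite partial monitoring has four regret classes [2]. For repeated games with incomplete information, Zamir [24] exhibits error terms of orders $n^{-1/2}$, $(\log n)/n$ and $1/n$. Sandomirskiy [18] gives nearly complementary conditions for the two extreme orders in almost-fair games.

The contrast between (1) and (2) comes from Mutti et al. [17], who do not study approachability. Potentials and regularizers for approachability come from [1, 10], and extracting a regularizer from a minimax value is in the spirit of [20]. Our decomposition uses Lipschitz cells [12] and the choice of a worst point in each fiber from the Yomdin–Gromov lemma [9]. The wedge exponent and its harmonic function are classical [5, 19].

## 8 Conclusion and Future Directions

For finite games with approachable polyhedral targets, the single trial exponents are exactly the rationals in $[0,1/2]$. Slow games admit an exact test, and known-horizon exponents need not be algebraic.

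Theorem 1 leaves logarithmic factors open, so it does not separate $1/n$ from $(\log n)/n$. We also do not classify $W_n$, nor the expected error of horizon-free strategies. Curved targets and efficient algorithms are further directions.

## A Proofs

Throughout, $n$ is large and $\epsilon,\delta>0$ are small.

### A.1 Strategies and Regularizers

Call a bounded convex $R$ on $\Lambda$ *$\epsilon$-admissible* if $\operatorname{Val}(\lambda\cdot g+\Gamma(\lambda))\le\epsilon$ for almost every $\lambda$. Let $B(\epsilon)$ be the infimum of $\sup R-\inf R$ over such functions. Adding a convex function to $R$ can only decrease $\Gamma$. Write $\mathcal T\Phi(x)=\operatorname{Val}((\Phi(x+g_a))_a)$.

**Lemma 1.** (i) $V_n\lesssim(1+B(\epsilon)+\epsilon n)\log n$. (ii) If $\epsilon\ge V_n/n$, then $B(\epsilon)\le V_n$.

*Proof.* (i) Take a nearly optimal admissible $R$ and add $\sum_k[\lambda_k\log\lambda_k+(1-\lambda_k)\log(1-\lambda_k)]$. Normalize so that $0\le R\le B'$, where $1\le B'\lesssim1+B(\epsilon)$. The conjugate satisfies $F-B'\le\Phi\le F$.

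Because of the entropy term, every $x$ belongs to $\partial R(\lambda)$ for some interior $\lambda$. This subdifferential is the convex hull of the limits of gradients, taken outside any given null set [6, Theorem 2.5.1]. By Carathéodory's theorem, $x=\sum_{k=0}^d\theta_kx^k$ for such limits $x^k$, with $\theta_0\ge\theta:=1/(d+1)$.

By (3) and continuity, $\mathcal T\Phi(x^0)\le\Phi(x^0)+\epsilon$. Since $\Phi$ is convex, and affine on $\partial R(\lambda)$,
$$\Phi(x+\theta g_a)-\Phi(x)\le\theta\,[\Phi(x^0+g_a)-\Phi(x^0)].$$
Thus $\Psi(y)=\Phi(\theta y)/\theta$ satisfies $\mathcal T\Psi\le\Psi+\epsilon$ everywhere. The player can therefore make $M_t=\Psi(S_t)+B'/\theta+\epsilon(n-t)$ a supermartingale, and $M_t\ge F(S_t)$. Hence $\Pr(\max_{t\le n}F(S_t)\ge z)\le M_0/z$. Integrating up to $z=n$ proves (i).

(ii) Let $\Phi_0=F$ and $\Phi_{t+1}=\max(F,\mathcal T\Phi_t-\epsilon)$. Then $\Phi_t(x)$ is the value when Nature also chooses a stopping time $T\le t$ and receives $F(x+S_T)-\epsilon T$.

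Restarting an optimal $n$-round strategy every $n$ rounds gives $\mathbb EF(S_T)\le V_n\mathbb E\lceil T/n\rceil\le V_n+\epsilon\mathbb ET$. So $\Phi_t$ increases to a Lipschitz function $\Phi$ with $F\le\Phi\le F+V_n$ and $\mathcal T\Phi\le\Phi+\epsilon$.

On $\Lambda$, the function $R(\lambda)=\sup_x\{\lambda\cdot x-\Phi(x)\}$ is convex and takes values in $[-V_n,0]$. The supremum is attained, and the maximizer is $x=\nabla R(\lambda)$ wherever this gradient exists. For every $\lambda'$,
$$\Phi(x+g_a)-\Phi(x)\ge\lambda'\cdot g_a-D_R(\lambda',\lambda).$$
Hence $R$ is $\epsilon$-admissible. ∎

### A.2 Semialgebraic Tools

*Tame* means semialgebraic of complexity $O(1)$. In this subsection, constants depend only on the dimensions and on the constants in the hypotheses. They never depend on $\delta$ or on polynomial coefficients. Put $\ell=\log(1/\delta)$.

We use four known facts. Their uniformity follows because sets of bounded complexity form finitely many semialgebraic families.

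- **(F1)** [4, 22] Tameness is preserved by first-order definitions and by definable choice. Boundaries of tame sets are nowhere dense, and nowhere dense tame sets are null. A tame function is $C^2$ off a closed nowhere dense tame set. On a line, a tame set has $O(1)$ components and a tame function has $O(1)$ monotone pieces.
- **(F2)** A nowhere dense tame subset of $\mathbb R^k$ is covered by $O(1)$ graphs of tame $O(1)$-Lipschitz functions on $\mathbb R^{k-1}$, each in its own orthonormal coordinates. This is the L-regular decomposition with parameters [12, Section 1], followed by McShane extension. See also [21, Section 3.1].
- **(F3)** [4] A positive semialgebraic function of $\epsilon$ is $\asymp\epsilon^{-\nu}$ near $0$, for some rational $\nu$.
- **(F4)** [14] If $e$ is bounded and $O(1)$-Lipschitz, then $x\mapsto\sup_y\inf_z\{e(z)+|z-y|^2/(4\delta)-|y-x|^2/(2\delta)\}$ is $O(1)$-Lipschitz, is within $O(\delta)$ of $e$, and has an $O(1/\delta)$-Lipschitz gradient.

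For every tame $e$ with $|e|\lesssim1$, there is a closed nowhere dense tame set $X$ such that
$$|\nabla e(z)|\lesssim1/\operatorname{dist}(z,X).\tag{5}$$
Indeed, choose $X$ so that off $X$ the function is $C^2$ and the sign of each $\partial_j^2e$ is locally constant. On each axis-parallel diameter of a ball missing $X$, the function is bounded and convex or concave. This gives (5) at the center.

**Lemma 2 (Boxes).** Let $\Sigma$ be a tame subset of a ball of radius $O(1)$ about the origin of $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R^d$ be tame and $O(1/\delta)$-Lipschitz, with $|f|\lesssim1$. Let $G_1,\dots,G_m$ be tame and $O(1)$-Lipschitz. Then $\Sigma$ is covered by the cores of $\ell^{O(1)}$ boxes of order $O(1)$, with $\delta\lesssim w_k\lesssim1$, such that:

- (a) $\phi(Q)$ lies within distance $\delta$ of $\Sigma$;
- (b) $|\partial_k(f\circ\phi)|\lesssim1/w_k$ a.e. on $Q$;
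- (c) $\delta+\sum_kw_k(\partial_k(G_a\circ\phi))^2\asymp\rho_a$ a.e. on $Q$, for numbers $\rho_a$ depending on the box;
- (d) each component of $\psi=\phi^{-1}$ is an affine function plus a tame $O(1)$-Lipschitz function of at most $d-1$ orthonormal linear coordinates.

*Proof.* We straighten one coordinate at a time. A *$k$-tube* consists of:

- tame $O(1)$-bi-Lipschitz coordinates $(z,u)\in\mathbb R^k\times\mathbb R^{d-k}$ on $\mathbb R^d$, where $z$ consists of orthonormal linear coordinates and each $u_j$, $j>k$, has the form (d);
- a scale $\delta\lesssim\omega\lesssim1$ and widths $\delta\lesssim w_j\lesssim\omega$ for $j>k$;
- a nonempty tame base $Z\subseteq\mathbb R^k$.

Let $Q'=\prod_{j>k}[-w_j,w_j]$, and let $Z^\omega$ be the open $\omega$-neighborhood of $Z$. The core of the tube is $Z\times Q'/2$. We require that $Z^\omega\times Q'$, viewed in $\mathbb R^d$, lies within $\delta$ of $\Sigma$, and that a.e. on this set
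$$|\partial_jf|\lesssim\frac1{w_j},\qquad|\nabla_zf|\lesssim\frac1\omega,\qquad\delta+\sum_{j>k}w_j(\partial_jG_a)^2+\omega|\nabla_zG_a|^2\asymp\rho_a.\tag{6}$$

Taking $Z=\Sigma$ and $\omega=\rho_a=\delta$ gives a $d$-tube. A $0$-tube is a box of the required kind. It therefore suffices to cover the core of a $k$-tube by the cores of $\ell^{O(1)}$ $(k-1)$-tubes.

*Step 1: fix the slopes on the base.* Let $G_a^0(z)=G_a(z,0)$. Splitting $Z$ dyadically into $O(\ell)^m$ tame pieces, we may assume that $\delta+|\nabla G_a^0|\asymp s_a$ a.e. on $Z$, for numbers $s_a$.

*Step 2: control all fibers at once.* Let $e$ be a component of $f$, or one of the functions $(G_a-G_a^0)/\sqrt{\rho_a\omega}$. By (6) and $w_j\lesssim\omega$, we have $|\partial_je|\lesssim1/w_j$ and $|e|\lesssim1$ on the tube.

Let $\Omega$ be the set of interior points of the tube near which $e$ is $C^1$. For $z$ in the projection of $\Omega$, tamely choose $(z,u(z))\in\Omega$ at which $|\nabla_ze|$ is at least half its supremum over the fiber of $\Omega$. Apply (5) to the bounded functions $e(z,u(z))$ and $u_j(z)/w_j$, extended by zero. The chain rule
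$$(\nabla_ze)(z,u(z))=\nabla[e(z,u(z))]-\sum_j\partial_je\,\nabla u_j(z)$$
then bounds $\nabla_ze$ on the whole fiber. We obtain a closed nowhere dense tame set $X\supseteq\partial Z$ such that, a.e. on $Z\times Q'$,
$$|\nabla_zf|\lesssim\frac1{\operatorname{dist}(z,X)},\qquad|\nabla_z(G_a-G_a^0)|\lesssim\frac{\sqrt{\rho_a\omega}}{\operatorname{dist}(z,X)}.\tag{7}$$

*Step 3: straighten.* Cover $X$ by graphs as in (F2). Let $y_i(z)$ be the signed height above graph $i$, and let $z'$ denote the other $k-1$ coordinates of that graph. The maps $z\mapsto(z',y_i(z))$ are $L$-bi-Lipschitz with $L=O(1)$. Thus $\operatorname{dist}(z,X)\ge\min_i|y_i(z)|/L$. Since $Z$ has diameter $O(1)$ and $\partial Z\subseteq X$, this minimum is at most a constant $C$ on $Z$.

Cover $[-C,C]$ by $O(\ell)$ intervals $[t-w/2,t+w/2]$ with $w=\max(\omega,|t|)/(12L^2)$. For each interval and each $i$, let
$$Z_{i,t}=\{z\in Z:\ |y_i(z)|=\min_{i'}|y_{i'}(z)|,\ |y_i(z)-t|\le w/2\}.$$
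For each nonempty $Z_{i,t}$, define a $(k-1)$-tube with new coordinate $u_k=y_i(z)-t$, with width $w_k$ and scale both equal to $w$, and with base the $z'$-projection of $Z_{i,t}$. The new cores cover the old core. Every point of a new tube has its $z$ within $3Lw$ of $Z_{i,t}$.

If $|t|\le\omega$, then $3Lw<\omega$ and $w\asymp\omega$, so all requirements are inherited.

If $|t|>\omega$, then $Z_{i,t}$ is at distance at least $|t|/(2L)$ from $X\supseteq\partial Z$, while $3Lw=|t|/(4L)$. Hence $z\in Z$ and $\operatorname{dist}(z,X)\gtrsim w$ throughout the new tube. By (7), $|\nabla_zf|\lesssim1/w$ and $w|\nabla_z(G_a-G_a^0)|^2\lesssim\rho_a$. Since $w\gtrsim\omega$, the last expression in (6) for the new tube is comparable to
$$\rho_a+w|\nabla_zG_a|^2\asymp\rho_a+w|\nabla G_a^0|^2\asymp\rho_a+ws_a^2.$$
We take this number as the new $\rho_a$. ∎

For a box, write $\|h\|_w=\sum_k\min(h_k^2/w_k,|h_k|)$; this is not a norm. Call coordinate $k$ of $h$ *short* if $|h_k|\le w_k/2$, and *long* otherwise.

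**Lemma 3 (Convex Majorants).**

(i) For each box of Lemma 2, there is a convex $\ell^{O(1)}$-Lipschitz $R$ on $\mathbb R^d$ such that, for a.e. $x$ in the core and all $x'$,
$$\|\psi(x')-\psi(x)\|_w\le D_R(x',x)+O(\delta).$$

(ii) On a ball of radius $O(1)$ about the origin, every tame $O(1)$-Lipschitz function on $\mathbb R^d$ is within $O(\delta)$ of a difference of two convex $\ell^{O(1)}$-Lipschitz functions on $\mathbb R^d$.

*Proof.* We use induction on $d$. Statement (ii) is trivial for $d=0$.

*From (ii) in dimension $d-1$ to (i) in dimension $d$.* By (d), $\psi_k$ is within $O(\delta)$ of such a difference $\tilde\psi=R_+-R_-$ on the unit neighborhood of the core. Let $\chi(s)=\sqrt{s^2+w_k^2}$. The function
$$R_k=\chi(\tilde\psi)+R_++R_-=\sup_{|v|\le1}\big\{(1+v)R_++(1-v)R_-+w_k\sqrt{1-v^2}\big\}$$
is convex. Since $|\chi'|\le1$, we have $D_{R_k}(x',x)\ge D_\chi(\tilde\psi(x'),\tilde\psi(x))$.

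On the core, $|\tilde\psi|\lesssim w_k$. For $|s|\lesssim w_k$, we have $D_\chi(s+h,s)\gtrsim\min(h^2/w_k,|h|)$, and this minimum is $2$-Lipschitz in $h$. So a constant multiple of $\sum_kR_k$ works for $|x'-x|\le1$. Adding a constant multiple of $\sqrt{1+|x|^2}$ handles $|x'-x|>1$.

*From (i) to (ii) in dimension $d$.* By truncation and (F4), we may assume that the given function $e$ has an $O(1/\delta)$-Lipschitz gradient. Apply Lemma 2 to the ball, with $f=\nabla e$.

Let $x$ lie in a core and put $h=\psi(x')-\psi(x)$. Travel from $x$ to $x'$ by changing one box coordinate at a time: first the short ones, in order of decreasing width, and then the long ones. The quantity $D_e(x',x)$ is the line integral of $\nabla e-\nabla e(x)$ along this path.

A long move contributes $O(|h_k|)$. The short moves stay in $Q$. By (b), short move $k$ contributes at most a constant times
$$\sum_{j\text{ short},\,w_j\ge w_k}\frac{|h_j||h_k|}{w_j}\le\sum_{j\text{ short}}\frac{|h_j||h_k|}{\sqrt{w_jw_k}}.$$
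Hence $|D_e(x',x)|\lesssim\|h\|_w$.

Let $R_-$ be a large constant times the sum of the functions from (i) over all boxes. Then $D_{e+R_-}(x',x)\ge-O(\delta)$ for a.e. $x$ in the ball and all $x'$. Let $R_+$ be the supremum of the tangent planes of $e+R_-$ at these points $x$. It is convex, $\ell^{O(1)}$-Lipschitz, and within $O(\delta)$ of $e+R_-$ on the ball. ∎

### A.3 Certificates Determine the Best Regularizer

Fix a sufficiently large $N$ and write $\beta=\beta_N$. Blackwell's condition forces $\max_a\gamma_a\ge\epsilon$ in any certificate of level $\epsilon$. Widths and slopes are $O(1)$, so $\beta(\epsilon)\lesssim1/\epsilon$.

**Lemma 4.** $B(4\epsilon)\lesssim(1+\beta(\epsilon))\log^{O(1)}(1/\epsilon)$.

*Proof.* Translating $\Lambda$ by $\epsilon\mathbf 1$ changes $\lambda\cdot g_a$ by at most $\epsilon$. It therefore suffices to construct a $3\epsilon$-admissible function on $\Lambda+\epsilon\mathbf 1$.

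Each point of this domain is $Ax$, with $x\in[1,2]^d$ and $A$ diagonal with powers of two in $[\epsilon/2,1]$ on the diagonal. Let $\gamma$ range over vectors with entries in $\{0,2\epsilon,4\epsilon,8\epsilon,\dots\}\cap[0,2]$. There are polylogarithmically many pairs $(A,\gamma)$. For each pair, apply Lemma 2 with $\delta=\epsilon^3$, $f=0$, $G_a(x)=g_a\cdot Ax$ and
$$\Sigma_{A,\gamma}=\{x\in[1,2]^d:\operatorname{Val}(G(x)+\gamma)\ge2\epsilon\}.$$
The order of the resulting boxes is bounded in terms of the game alone, and we take $N$ at least this large.

Fix one box. By (a), $\operatorname{Val}(G+\gamma)\ge\epsilon$ on $\phi(Q)\subseteq[1/2,3]^d$. Some $a$ must satisfy $\gamma_a>0$ and $\rho_a\lesssim(1+\beta(\epsilon))\gamma_a$. Otherwise, (c) would give a certificate of strength $1+\beta(\epsilon)$.

For this $a$, let $x$ be in the core and put $h=\psi(x')-\psi(x)$. Moving the short coordinates first and using (c), we get
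$$G_a(x')-G_a(x)\le C\sum_{\text{short}}\sqrt{\rho_a/w_k}\,|h_k|+C\sum_{\text{long}}|h_k|\le\frac{\gamma_a}4+C'(1+\beta(\epsilon))\|h\|_w.$$
Also $(1+\beta(\epsilon))\delta\lesssim\epsilon^2\ll\gamma_a$. Lemma 3(i) therefore gives a convex $L$-Lipschitz $R$, with $L\lesssim(1+\beta(\epsilon))\ell^{O(1)}$, such that
$$G_a(x')-G_a(x)-D_R(x',x)\le\gamma_a/2\tag{8}$$
for a.e. $x$ in the core and all $x'$.

Normalize $R(0)=0$ and replace $R$ by $\max\{R(x)-L\sum_kx_k,\,-5dL\}$. The new function is convex and takes values in $[-5dL,0]$ on the nonnegative orthant. The first branch is strictly larger on $[1,2]^d$, so (8) still holds there.

Sum the functions $R(A^{-1}\lambda)$ over all pairs and boxes. The sum has the required oscillation. Suppose that $\operatorname{Val}(\lambda\cdot g+\Gamma(\lambda))>3\epsilon$ at a point $\lambda=Ax$ outside the exceptional null sets. Set $\gamma_a=0$ if $\Gamma_a\le\epsilon$, and otherwise round up so that $\gamma_a/2<\Gamma_a\le\gamma_a$. Then $x\in\Sigma_{A,\gamma}$, so $x$ lies in one of its cores. By (8), some $a$ has $\gamma_a>0$ and $\Gamma_a\le\gamma_a/2$. This is a contradiction. ∎

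**Lemma 5.** $\beta(5\epsilon)\lesssim1+B(\epsilon)$.

*Proof.* Let $R$ be $\epsilon$-admissible with oscillation at most $B$, where $B\ge1$. Take a certificate of level $5\epsilon$ and strength $b>0$. The function $\tilde R(x)=4R(Ax/4)$ is convex on $(0,4)^d$, so its gradient is $O(B)$ on $\phi(Q)$. For $\lambda=A\phi(u)/4$ and $u'\in Q$,
$$4\Gamma_a(\lambda)\ge G_a(u')-G_a(u)-D_{\tilde R}(\phi(u'),\phi(u)).\tag{9}$$

For each pair $(a,k)$ with $\gamma_a>0$, put $s=\sqrt{b\gamma_a/(dw_k)}$ and $t=cw_ks/B$, where $c$ is a small constant. For each such $a$ and a.e. $u$, some $k$ has $|\partial_kG_a(u)|\ge s$. Slopes are at most $N$, so we discard pairs with $s>N$. Then $t\le cNw_k$. Draw $u$ uniformly from $Q$.

Each line in direction $k$ meets $\{\partial_kG_a\ge s\}$ and $\{\partial_kG_a\le-s\}$ in $O(1)$ intervals. Hence, with probability $1-O(c)$, the following holds for all pairs: the segment $u+[-t,t]e_k$ lies in $Q$ and contains no endpoint of these intervals.

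To bound the divergence, fix such a line and parametrize its image under $\phi$ as $x(v)$, $|v|\le w_k$. Put $y(v)=\nabla\tilde R(x(v))$, which exists a.e. on almost every line. Let $\Delta(v)=x(v+t)-x(v)$ on $[-w_k,w_k-t]$, and let $\Delta=0$ elsewhere. This function is tame and $O(t)$, so its total variation is $O(t)$. Therefore
$$\int(y(v+t)-y(v))\cdot\Delta(v)\,dv=\int y(v)\cdot(\Delta(v-t)-\Delta(v))\,dv\lesssim Bt^2.$$
The first integrand is the sum of the two divergences between $x(v)$ and $x(v+t)$. By Markov's inequality, with probability at least $3/4$, all moves $u\pm te_k$ that remain in $Q$ satisfy
$$D_{\tilde R}(\phi(u\pm te_k),\phi(u))\le C_1Bt^2/w_k=C_1c\,st,$$
where $C_1$ does not depend on $c$.

Choose $c$ so small that $C_1c\le1/2$ and both events hold together with positive probability. On their intersection, (9) with the appropriate $k$ and sign gives $4\Gamma_a\ge st/2=cb\gamma_a/(2dB)$ for every $a$ with $\gamma_a>0$. If $b\ge2dB/c$, then $4\Gamma\ge\gamma$, so $\operatorname{Val}(\lambda\cdot g+\Gamma)\ge5\epsilon/4$ on a set of positive measure. This contradicts admissibility. ∎

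### A.4 Proof of Theorem 1

Certificates of order $N$ are described by finitely many real parameters and first-order conditions. Here "almost everywhere" means outside a set with empty interior. Hence $\beta$ is semialgebraic. By (F3) and $\beta(\epsilon)\lesssim1/\epsilon$, we have $1+\beta(\epsilon)\asymp\epsilon^{-\nu}$ for a rational $\nu\in[0,1]$. Put $\alpha=\nu/(1+\nu)$.

Lemmas 1(i) and 4, with $\epsilon=n^{-1/(1+\nu)}$, give the upper bound on $V_n$. For the lower bound, take $\epsilon=(1+V_n)/n$, which tends to zero. Lemmas 1(ii) and 5 give $\epsilon^{-\nu}\lesssim1+V_n$, that is, $n^\alpha\lesssim1+V_n$. This also proves item 1.

For item 2, play optimal strategies on consecutive blocks of lengths $2^k$. Let $M_k$ be the maximal error of the payoffs within block $k$. Since $\mathbb EM_k\lesssim2^{k\alpha}k^C$, the series $\sum_kM_k2^{-k\alpha}k^{-C-2}$ converges almost surely. Subadditivity of $F$ gives the claim with a larger $C$.

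For item 3, suppose that some strategy guarantees $\Pr(\max_{t\le n}F(S_t)>z)\le1/2$. Restart it each time the error of the current run exceeds $z$. Within $n$ rounds, the expected number of runs is at most two, so $V_n\le2(z+1)$. Consequently, against any strategy, Nature can force an error above $V_n/2-2$ within $n$ rounds with probability greater than $1/2$.

Nature applies this to the player's continuation strategies on consecutive blocks, with lengths satisfying $n_1+\dots+n_{k-1}=o(n_k^\alpha)$. Earlier blocks then contribute negligibly. The conditional Borel–Cantelli lemma finishes the proof. ∎

### A.5 Proofs of Theorems 2 and 3

**Lemma 6.** For each $M\ge1$ there is $c>0$ with the following property. Let $0<\mu,\eta\le1$ satisfy $1\le\mu n\le c/\eta$. Let $y_t\in[-2,2]$ be adapted, with
$$\mathbb E_{t-1}y_t\ge-M\mu,\qquad\mathbb E_{t-1}(y_t+\eta y_t^2)\ge\mu.$$
Then $\mathbb E(\sum_{t\le n}y_t)_+\ge\mu n/4$.

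*Proof.* Suppose not. Constants below depend only on $M$. The process $X_t=\sum_{s\le t}(y_s+M\mu)$ is a submartingale, so $\mathbb E|X_t|\le2\mathbb E(X_n)_+\le(2M+1)\mu n$.

Call round $t$ *noisy* if $\mathbb E_{t-1}y_t<\mu/2$. Since $\mathbb E\sum_ty_t<\mu n/4$, the expected number of noisy rounds is at least $n/(4M+2)$. Take $L=C\mu n$ with $C$ large. By Markov's inequality, the expected number of noisy rounds with $|X_{t-1}|\le L$ is at least $n/(8M+4)$. In such a round, if $c$ is small,
$$\mathbb E_{t-1}(X_t-X_{t-1})^2\ge\frac\mu{2\eta}-M^2\mu^2\ge\frac\mu{4\eta}.$$

The function $\chi(x)=x+\sqrt{x^2+L^2}$ is convex and increasing, and $\chi''\gtrsim1/L$ for $|x|\le L+M+2$. Thus
$$\mu n\gtrsim2\mathbb E(X_n)_+\ge\mathbb E\chi(X_n)-\chi(0)\gtrsim\frac{n\mu}{\eta L}\asymp\frac1\eta.$$
This is impossible for small $c$. ∎

**Proof of Theorem 2.** *Lower bound.* Let $\theta=c'n^{-1/(k+2l)}$, with $c'$ small. Nature plays independently from $q_j\propto\theta^j$. Let $y_t$ be the inner product of the payoff with $(1,\theta)$. Put $\mu=q_{k+l}$ and $\eta=2\theta^l$.

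- Action $i\ge1$ gives mean $q_i\ge\mu$.
- Action $\star$ gives mean $-\mu$ and second moment at least $q_k=2\mu/\eta$.
- Action $0$ gives mean $0$ and second moment $1$.

Lemma 6 applies with $M=1$ and gives $W_n\gtrsim\mu n\asymp n^{l/(k+2l)}$.

*Upper bound.* Let $\Xi(x)=e^{\eta x_1}+e^{\eta x_2}$, now with any $\eta\le1/4$. At the current cumulative payoff $x$, put $\lambda_i=e^{\eta x_i}/\Xi(x)$ and $\theta=\lambda_2/\lambda_1$. The expected relative change of $\Xi$, divided by $\eta$, is at most $3\lambda_i$ for payoff $2e_i$, at most $-\lambda_i/2$ for $-e_i$, and at most $\eta\lambda_1$ for $\xi e_1$.

Suppose that a mixed action $q$ of Nature makes this quantity at least $\epsilon>0$ against every action. Then
$$q_i\le6\theta q_{i-1}\ \ (1\le i\le k),\qquad q_i\ge\theta q_{i-1}/6\ \ (i>k),\qquad\eta q_k-q_{k+l}/2\ge\epsilon.$$
The last two conditions give $(\theta/6)^l\le2\eta$. Hence $\epsilon\le\eta q_k\le\eta(6\theta)^k\lesssim\eta^{1+k/l}$.

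By the minimax theorem, the player can make $\Xi(S_t)e^{-\eta\epsilon t}$ a supermartingale for some $\epsilon\asymp\eta^{1+k/l}$. The maximal inequality gives $V_n\lesssim1/\eta+n\eta^{1+k/l}$. Take $\eta=n^{-l/(k+2l)}$. ∎

**Proof of Theorem 3.** Suppose that $g_*>0$. Take $\eta=c'/\sqrt n$ with $c'$ small, and a maximizer $\lambda$ in $\operatorname{gap}(\eta)$. Nature repeats her optimal mixed action in that one-round game. Apply Lemma 6 to $y_t=\lambda\cdot g_{a_t}$, with $\mu=g_*\eta/2$ and $M=2/g_*$. Since $F(S_n)\ge(\lambda\cdot S_n)_+$, we get $W_n\gtrsim\sqrt n$. The matching bound on $V_n$ was noted in Section 4.

By Theorem 1, it remains to show that $\alpha=1/2$ implies $g_*>0$. In this case, there are certificates of every small level $\epsilon$ with strength $\gtrsim1/\epsilon$. They satisfy $\gamma_a\lesssim\epsilon$ for all $a$.

If $\gamma_a>\epsilon/2$, then at a.e. $u$ some $k$ has $w_k|\partial_kG_a(u)|\gtrsim1$. On each line in direction $k$, such points form $O(1)$ intervals on which $G_a$ is monotone. So $\{|G_a|\le c\}$ occupies a fraction $O(c)$ of $Q$.

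For a small constant $c$, some point $u$ therefore satisfies the certificate inequalities and has $|G_a(u)|>c$ for all these $a$. At this point, $\gamma_a\le\epsilon/2+C\epsilon G_a(u)^2$ for every $a$. Taking $\lambda=A\phi(u)/3$ gives $\operatorname{gap}(3C\epsilon)\ge\epsilon/6$. Hence $g_*>0$. ∎

### A.6 Proof of Theorem 4

Measure the polar angle $\vartheta\in(-\pi,\pi]$ from $-e_1$. The complement of $K$ is $\{y\ne0:|\vartheta|<\pi/(2\kappa)\}$, and $1/2<\kappa<1$. For $q\in(1/2,\kappa]$, let $f_q(y)=|y|^q\cos(q\vartheta)$. This function is harmonic off the nonnegative horizontal axis. Taylor's formula gives
$$|\mathbb Ef_q(y+\zeta)-f_q(y)|\lesssim(1+|y|)^{-3}\qquad(y\notin K).\tag{10}$$
After $j$ steps, the planar walk is at any given point with probability $O(1/(j+1))$. The right side of (10) is summable over $\mathbb Z^2$. So these errors have expected sum $O(\log s)$ over $s$ steps.

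*Upper bound.* Fix $q\in(1/2,\kappa)$. The player proceeds in epochs and counts payoffs from zero in each. An epoch that starts with $s$ rounds remaining has three stages:

1. Play type 0 for $\lceil s/2\rceil$ rounds.
2. Use type 1 to bring $x$ to zero. Then use type 1 with $v=0$ until $y\in K$ or $|y|\ge\varrho:=\sqrt s/\log s$.
3. Play type 2 until $y\in K$.

When $s$ is below a constant, she plays arbitrarily. Otherwise, time runs out with probability $O(1/s)$. This follows from Azuma's inequality and from the fact that the walk leaves a ball of radius $\varrho$ with constant probability in every $O(\varrho^2)$ steps. The event contributes $O(1)$ to the expected error.

In a completed epoch, only $z$ contributes error. Let $y^0$ be the position when $x$ reaches zero in stage 2, and let $y^1$ be the position at the end of that stage. Then $\mathbb E|y^0|^2\le\sqrt s$. We have $f_q\asymp|y|^q$ outside $K$, and $f_q\ge-O(1)$ within unit distance of the complement of $K$. Optional stopping and (10) give
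$$\mathbb E[\,|y^1|^q;\ y^1\notin K\,]\lesssim s^{q/4}.$$

Stage 3 lasts $O(|y^1|)$ rounds, a number determined by $y^1$, and it is needed only if $|y^1|\ge\varrho$. The expected error of the epoch is therefore
$$\lesssim1+\varrho^{1/2-q}s^{q/4}\lesssim s^{(1-q)/4}\log s.$$
There are $O(\log n)$ epochs, and the error is subadditive. Letting $q\uparrow\kappa$ gives $W_n\le n^{(1-\kappa)/4+o(1)}$.

*Lower bound.* Fix a strategy with final payoff sum $(x,y,z)$, and put $E=1+\mathbb E[|x|+\operatorname{dist}(y,K)+|z|]$. Suppose that $E\le n^{(1-\kappa)/4-c}$ for some $c>0$, along a sequence of horizons. Let $T_i$ count the rounds of type $i$. Let $X$ be the sum of the type 0 signs, and let $Y_t$ be the sum of the steps $\zeta$ up to round $t$.

The $z$-coordinate is a martingale with quadratic variation $T_2$. Davis's inequality [8] gives $\mathbb E\sqrt{T_2}\lesssim\mathbb E\max_t|z_t|$. Integrating Doob's weak inequality up to $n$ bounds this by $O(E\log n)$. Since $\operatorname{dist}(Y_n,K)\le\operatorname{dist}(y,K)+T_2$,
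$$\mathbb E\operatorname{dist}(Y_n,K)^{1/2}\lesssim E\log n.$$

Let $f=\max(f_\kappa,0)$. It vanishes on $K$, and outside $K$ it satisfies $f(y)\lesssim|y|^{\kappa-1}\operatorname{dist}(y,K)\le\operatorname{dist}(y,K)^\kappa$. By Azuma's inequality, $|Y_n|\le\sqrt n\log n$ except with probability $O(1/n)$. Hence
$$\mathbb Ef(Y_n)\lesssim1+(\sqrt n\log n)^{\kappa-1/2}E\log n=o(n^{\kappa/4}).$$
By (10), $f(Y_t)$ becomes a nonnegative submartingale after adding an increasing process of mean $O(\log n)$. Doob's inequality gives $\max_tf(Y_t)=o(n^{\kappa/4})$ in probability.

We may regard the steps $\zeta$ as drawn in advance and used in order. Fix $c'>0$. By Donsker's theorem and the homogeneity of $f$, the maximum of $n^{-\kappa/4}f$ over the first $c'\sqrt n$ positions of this walk converges in law. The limit is almost surely positive, since Brownian motion started at the origin leaves $K$ immediately. Therefore $T_1=o(\sqrt n)$ in probability.

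Also $T_2=o(n)$ in probability, so $\mathbb EX^2=\mathbb ET_0\sim n$. However, $|X|\le|x|+T_1=o(\sqrt n)$ in probability, and $\mathbb EX^4\lesssim n^2$. Uniform integrability then gives $\mathbb EX^2=o(n)$, a contradiction.

*Transcendence.* Let $v=2\arctan(1/2)/\pi$. Then $e^{i\pi v}=(3+4i)/5$. This number is not an algebraic integer, hence not a root of unity, so $v$ is irrational. If $v$ were algebraic, the Gelfond–Schneider theorem would make $e^{i\pi v}=(-1)^v$ transcendental. Thus $v$ is transcendental, and so is $\kappa=1/(2-v)$. ∎
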